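# A Short Proof of the $2^k$ Cut Tree Theorem for Parametric Multi-Terminal Flows

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider an undirected network with nonnegative capacities, $k$ of which are parameters. Berthomé, Diallo and Ferreira showed that $2^k$ Gomory-Hu cut tree computations determine the maximum flow values between all pairs of vertices, for all values of the parameters.

We prove this theorem with one inequality between two cuts. The proof uses no induction, no one-parameter formula and no infinite capacity. It also shows that the $2^k$ trees contain a minimum cut for every pair of vertices and every value of the parameters.

**Keywords:** Multi-Terminal Flows, Gomory-Hu Tree, Parametric Capacities, Minimum Cut

**Résumé**

Dans un réseau non orienté à capacités positives ou nulles, dont $k$ sont des paramètres, $2^k$ arbres de Gomory-Hu déterminent toutes les valeurs de flot maximum. Nous démontrons ce théorème de Berthomé, Diallo et Ferreira par une seule inégalité entre deux coupes. La preuve fournit aussi les coupes minimales.

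**Mots-clés :** Flots multi-terminaux, Arbre de Gomory-Hu, Capacités paramétriques, Coupe minimale

## 1 Introduction

In 1956, Ford and Fulkerson [4] proved that the maximum flow value between two vertices equals the least capacity of a cut separating them. Five years later, Gomory and Hu [5] showed that in an undirected network a single tree, the *GH cut tree*, stores a minimum cut for every pair of vertices. Gusfield [6] later simplified its construction.

In 1964, Elmaghraby [3] asked how the flow values respond when one capacity varies, and Rado [9] went on to consider several linearly related capacities. In 2003, Berthomé, Diallo and Ferreira [2, Theorem 5] showed that $2^k$ GH cut trees suffice when $k$ capacities vary independently over the nonnegative reals. They returned to the subject with Barth in [1]. The proof in [2] describes the flow value as a function of one capacity, and then treats the other capacities by induction.

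In this paper, we prove that theorem by an exchange of cuts. Take a minimum cut, give capacity zero to its parametric edges, and make the other parametric edges prohibitively expensive. Any minimum cut of the resulting network can replace the original one, and only $2^k$ networks arise in this way. Since the argument works with cuts, it returns minimum cuts as well as flow values. In [2, Sec. 2.2], the ability to return cuts is listed as the remaining advantage of Elmaghraby's method.

Sec. 2 fixes the notation and reviews the earlier arguments. Sec. 3 contains the proof, which consists of Lemma 1 and Theorem 2, and an example. Sec. 4 adds two observations on the number of trees, and Sec. 5 concludes.

## 2 Definitions and Preliminaries

### 2.1 Definitions

Let $G=(V,E)$ be a finite undirected graph with $n\ge 2$ vertices, and let $K\subseteq E$ be a set of $k$ *parametric edges*. Each edge $e\notin K$ has a fixed real capacity $c(e)\ge 0$. An *assignment* is a vector $\lambda\in\mathbb R_{\ge0}^K$, and $G(\lambda)$ is the network in which each $e\in K$ has capacity $\lambda_e$. Write $\lambda(A)=\sum_{e\in A}\lambda_e$ for $A\subseteq K$.

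A set $C\subseteq E$ has *fixed cost* $w(C)=\sum_{e\in C\setminus K}c(e)$. Its capacity in $G(\lambda)$ is

$$c_\lambda(C)=w(C)+\lambda(C\cap K).$$

For $X\subseteq V$, the *cut* $\delta(X)$ is the set of edges with exactly one end in $X$. It is an *$s$–$t$ cut* if $X$ contains exactly one of $s$ and $t$. By the max-flow min-cut theorem [4], the maximum flow value $f_{s,t}(\lambda)$ in $G(\lambda)$ is the least value of $c_\lambda(C)$ over all $s$–$t$ cuts $C$.

**Definition 1 (GH cut tree)** *Let $T$ be a tree on the vertex set of a network. An edge $xy$ of $T$ represents the cut $\delta(X)$, where $X$ is the vertex set of a component of $T-xy$, and it is labeled with the capacity of this cut. The tree is a GH cut tree if each edge $xy$ represents a minimum $x$–$y$ cut.*

Apart from the max-flow min-cut theorem, we use only the following classical result, which involves no parameters.

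**Theorem 1 ([5]; see [10, Sec. 15.4])** *Every undirected network with nonnegative capacities has a GH cut tree, which can be found with $n-1$ maximum flow computations. For distinct vertices $s$ and $t$, any edge of least label on the $s$–$t$ path of the tree represents a minimum $s$–$t$ cut.*

### 2.2 Extreme flows and earlier arguments

The proof in [2] has three stages. For one parametric edge, the identity $f_{s,t}(\lambda)=\min(f^0_{s,t}+\lambda,f^\infty_{s,t})$ is read from the shape of the flow function. For two edges, it is applied three times, and the nested minima are merged. For $k$ edges, an induction is sketched. The outcome is a formula in the *extreme flows*, the values obtained when each parametric capacity is $0$ or tends to infinity.

For a single pair of vertices, this approach is older. Shapley [11] studied the flow value as a function of two capacities. Somers and Adler [12] expressed it, for any number of parametric capacities, through its values at certain key parameter points. The formula can also be proved without induction, by sorting the cuts according to their parametric edges. One then proves a bound in each direction and deals separately with the extreme flows that are infinite.

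The proof below does not pass through this formula. Each of its candidates is an actual cut, evaluated at its actual capacity, so no candidate can be too small and a single bound is enough.

Its ingredients are standard. The $2^k$ networks are those of [2], with a large constant in place of infinity. Classifying cuts by how they meet a small set also underlies mimicking networks [7]. The comparison of the two cuts is akin to the folklore fact that a minimum cut stays minimum when its own edges get cheaper or other edges get more expensive [8, Lemma 1]. The full texts of [1], [11] and [12] were not available to us, so we claim no priority over them for the single-pair argument.

## 3 Computing minimum cuts with $2^k$ GH cut trees

Put $M=w(E)+1$. For $A\subseteq K$, let $G_A$ be the network in which the edges of $A$ have capacity $0$, the edges of $K\setminus A$ have capacity $M$, and the other edges keep their fixed capacities.

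### 3.1 Minimum cuts for a single pair

**Lemma 1** *Let $s$ and $t$ be distinct vertices. For each $A\subseteq K$, let $C_A$ be any minimum $s$–$t$ cut of $G_A$. Then, for every assignment $\lambda$, one of the cuts $C_A$ is a minimum $s$–$t$ cut of $G(\lambda)$.*

**Proof:** Let $C$ be a minimum $s$–$t$ cut of $G(\lambda)$, and take $A=C\cap K$. In $G_A$, the cut $C$ has capacity $w(C)$ and the cut $C_A$ is minimum, so

$$w(C_A)+M\,\bigl|(C_A\cap K)\setminus A\bigr|\;\le\; w(C)\;<\;M. \tag{1}$$

Hence $C_A\cap K\subseteq A=C\cap K$ and $w(C_A)\le w(C)$. As $\lambda\ge 0$, it follows that $c_\lambda(C_A)\le c_\lambda(C)$. □

### 3.2 Minimum cuts and maximum flows for all pairs

**Theorem 2** *Let $G$ be an undirected network with nonnegative capacities and a set $K$ of $k$ parametric edges. Then $2^k$ GH cut tree computations give the maximum flow value and a minimum cut for every pair of distinct vertices $s,t$ and every assignment $\lambda$.*

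*Precisely, let $T_A$ be any GH cut tree of $G_A$, and let $C_A$ be the cut represented by an edge of least label on the $s$–$t$ path of $T_A$. Then*

$$f_{s,t}(\lambda)=\min_{A\subseteq K}c_\lambda(C_A). \tag{2}$$

**Proof:** The $2^k$ trees depend neither on $\lambda$ nor on the pair. By Theorem 1, each $C_A$ is a minimum $s$–$t$ cut of $G_A$. By Lemma 1, the cheapest of these cuts in $G(\lambda)$ is a minimum $s$–$t$ cut of $G(\lambda)$. □

This completes the proof of [2, Theorem 5]. Since $\lambda$ is arbitrary, it covers dependent capacities as well as independent ones.

If only the values are wanted, the labels of the trees are enough. We recover the known formula in the following form.

**Corollary 1** *In the setting of Theorem 2, let $f^A_{s,t}$ be the least label on the $s$–$t$ path of $T_A$. Then*

$$f_{s,t}(\lambda)=\min\bigl\{\,f^A_{s,t}+\lambda(A)\;:\;A\subseteq K,\ f^A_{s,t}<M\,\bigr\}. \tag{3}$$

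**Proof:** The number $f^A_{s,t}$ is the capacity of $C_A$ in $G_A$. If it is less than $M$, then $C_A\cap K\subseteq A$, so $f_{s,t}(\lambda)\le c_\lambda(C_A)\le f^A_{s,t}+\lambda(A)$. For the cut $C$ and the set $A$ in the proof of Lemma 1, inequality (1) reads $f^A_{s,t}\le w(C)<M$. For that set, therefore, $f^A_{s,t}+\lambda(A)\le c_\lambda(C)=f_{s,t}(\lambda)$. □

The values $f^A_{s,t}<M$ are the finite extreme flows, so the cases $k=1$ and $k=2$ of (3) are Equations 3 and 4 of [2]. Tabulating the numbers $f^A_{s,t}$ takes $O(n^2)$ operations per tree. After that, any value $f_{s,t}(\lambda)$ takes $O(2^k)$ operations.

### 3.3 Numerical example: two parametric capacities

Take $V=\{1,2,3,4\}$, with parametric edges $a=12$ and $b=23$, and fixed capacities $c(14)=2$, $c(24)=1$, $c(34)=3$. Then $M=7$. The table gives a GH cut tree of each $G_A$, and the cuts read from it for two pairs.

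| $A$ | Edges of $T_A$ (labels) | $C_A$ for $(2,4)$, and its capacity in $G(\lambda)$ | $C_A$ for $(1,2)$, and its capacity in $G(\lambda)$ |
|---|---|---|---|
| $\{a,b\}$ | 14 (2), 24 (1), 34 (3) | $\delta(\{2\})$: $1+\lambda_a+\lambda_b$ | $\delta(\{2\})$: $1+\lambda_a+\lambda_b$ |
| $\{a\}$ | 14 (2), 34 (4), 23 (8) | $\delta(\{2,3\})$: $4+\lambda_a$ | $\delta(\{1\})$: $2+\lambda_a$ |
| $\{b\}$ | 12 (8), 14 (3), 34 (3) | $\delta(\{1,2\})$: $3+\lambda_b$ | $\delta(\{2\})$: $1+\lambda_a+\lambda_b$ |
| $\emptyset$ | 12 (9), 23 (10), 24 (6) | $\delta(\{4\})$: $6$ | $\delta(\{1\})$: $2+\lambda_a$ |

Equation (2) gives

$$f_{2,4}(\lambda)=\min(1+\lambda_a+\lambda_b,\ 4+\lambda_a,\ 3+\lambda_b,\ 6),\qquad f_{1,2}(\lambda)=\min(1+\lambda_a+\lambda_b,\ 2+\lambda_a).$$

For the pair $(1,2)$, the last two rows correspond to infinite extreme flows. They need no special treatment in (2).

## 4 On the number of GH cut trees

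The two observations of this section are not needed for Theorem 2. The first is that fewer trees suffice when the parametric edges contain a cycle.

**Corollary 2** *Let $p$ be the number of connected components of the graph $(V,K)$. In Theorem 2, it is enough to use the $2^{n-p}\le 2^k$ sets $A$ of the form $\delta(X)\cap K$ with $X\subseteq V$.*

**Proof:** The set chosen in the proof of Lemma 1 has this form. Two subsets of $V$ give the same set $A$ exactly when their symmetric difference is a union of components of $(V,K)$, so there are $2^{n-p}$ such sets. □

For example, if the parametric edges form a complete graph on five vertices, then 16 trees replace 1024.

The second observation is that, in the worst case, no smaller family of GH cut trees of the network contains the minimum cuts.

**Theorem 3** *For every $k\ge1$, there is a network with $k$ parametric edges and two vertices $s,t$ with the following property. Suppose that a family of GH cut trees, each computed for some assignment, represents a minimum $s$–$t$ cut of $G(\lambda)$ for every $\lambda$. Then the family has at least $2^k$ members.*

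**Proof:** Take vertices $s,t,v_1,\dots,v_k$, an edge $st$ of capacity 2, edges $v_it$ of capacity 1, and parametric edges $sv_i$. There are $2^k$ distinct $s$–$t$ cuts. Each is the unique minimum for the assignment that gives 0 to its parametric edges and 2 to the others. So all of them must be represented, and it suffices to show that each tree represents only one.

Consider a GH cut tree of $G(\mu)$, for any assignment $\mu$. Its edges that represent $s$–$t$ cuts are those on its path from $s$ to $t$. If this path had more than one edge, its first edge would be $sv_i$ for some $i$. That edge would represent a minimum $s$–$v_i$ cut that also separates $s$ from $t$. Such a cut contains both $st$ and $sv_i$, so its capacity is at least $2+\mu_{sv_i}$. But the $s$–$v_i$ cut $\delta(\{v_i\})$ has capacity $1+\mu_{sv_i}$, a contradiction. □

This bound concerns only families of trees that store the cuts. It is not a lower bound on arbitrary algorithms for the flow values.

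## 5 Conclusion

The $2^k$ cut tree theorem follows from inequality (1): every cut can be replaced by one read from the trees, with no greater fixed cost and no new parametric edge. The same inequality gives the minimum cuts, the extreme flow formula, and the saving when the parametric edges contain cycles. It leaves open how much work can be shared among the tree computations, a question raised in [2] and related to the dynamic constructions of [8].
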